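# Switched Damping in Nesterov's Method: Explicit Rates and the Worst-Case Price of Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset laws damp the momentum of an optimization algorithm more heavily whenever it points uphill. For Nesterov's method with two momentum coefficients, Le and Teel gave linear matrix inequalities (LMIs) whose feasibility implies an exponential rate on strongly convex objectives. We prove a closed-form rate that needs no feasibility hypothesis, covers all coefficients in $[0,1)$, and holds for convex objectives with quadratic growth. We also prove lower bounds. Suppose that the condition number is $\kappa$, the stepsize is $1/L$, and a reset removes a fraction $\Gamma\in[\kappa^{-1/2},1]$ of the momentum. With the other coefficient tuned optimally, the worst-case number of iterations per digit of accuracy has exact order $\min\{\kappa\Gamma,\ \kappa^{2/3}\Gamma^{1/6}\}$. For $\Gamma\ge8\kappa^{-1/2}$, the LMIs cannot certify an order below $\kappa\Gamma$.

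## I. Introduction

On strongly convex problems with condition number $\kappa$, Nesterov's method needs order $\sqrt\kappa$ iterations per digit of accuracy, against order $\kappa$ for gradient descent [1]. Its momentum also causes oscillations, particularly when problem parameters are uncertain. A common remedy, due to O'Donoghue and Candès [2], is to discard the momentum when it points uphill. Building on the hybrid systems approach of [3], Le and Teel [4] proposed a family of algorithms that switch between light and heavy damping according to this test. Their main theorem [4, Thm. IV.1] extends the LMI analysis of [5], [6] to that family. It gives a rate when two LMIs are feasible, and leaves the dependence of the rate on the parameters to numerical computation.

Other work on resets mostly concerns complete restarts of an increasing momentum sequence. Moursi, Pavlovic and Vavasis [7] show that such restarts preserve acceleration in one dimension. Bao, Chen, Li and Shen [8] prove global linear convergence, with a complexity of order $\kappa$; see [9] for a discussion of this gap. Bao, Chen, Li and Sun [10] show that the restart may never occur. Without switching, rates are known for every constant momentum coefficient [11], and the exact asymptotic rate is known for the standard one [12]. None of these results determines how the rate depends on two damping levels, or how much a feedback law can slow the method by resetting too often.

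We address both questions for the Nesterov discretizations in [4]. Let $\gamma\le\Gamma$ be the fractions of momentum removed by an ordinary step and by a reset, and take stepsize $1/L$. Theorem III.1 proves convergence with an exponent of order at least
$$
\min\Big\{\gamma,\ \frac1{\kappa\gamma},\ \frac1{\kappa\Gamma}+\frac{\gamma^2}{\sqrt\Gamma}\Big\}.
$$
The last summand comes from a Lyapunov function that decreases under arbitrary switching and loses a definite amount whenever the feedback law triggers a reset. Theorem IV.1 shows that the exponent is sharp at the best $\gamma$ for every $\Gamma\ge\kappa^{-1/2}$, and at all $\gamma\ge4/\kappa$ when $\Gamma\le\kappa^{-2/5}$. Theorem V.1 shows that the LMIs of [4] cannot produce the last summand. For example, they certify no better than $\kappa^{3/4}$ iterations per digit when $\Gamma=\kappa^{-1/4}$, and no better than $\kappa$ when $\Gamma=1$. The optimal orders are $\kappa^{5/8}$ and $\kappa^{2/3}$.

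Our bounds do not match in one region of small $\gamma$, described at the end of Section IV. We do not treat the Polyak discretization or the continuous-time systems of [4].

## II. Problem Setting and Algorithmic Overview

We minimize $\phi:\mathbb R^n\to\mathbb R$ under the following hypothesis, in which $0<\mu\le L$ and $\kappa:=L/\mu$.

**Assumption II.1.** The objective $\phi$

1. is convex and has an $L$-Lipschitz gradient,
2. attains its minimum $\phi^*$ on a nonempty set $\mathcal Q^*$,
3. satisfies $\phi(q)-\phi^*\ge\frac\mu2\operatorname{dist}(q,\mathcal Q^*)^2$ for all $q$.

Every $\mu$-strongly convex function with $L$-Lipschitz gradient satisfies Assumption II.1.

Fix $h\in(0,1/L]$ and $0\le\underline\beta\le\overline\beta<1$. From arbitrary $q_{-1},q_0$, with $d_k:=q_k-q_{k-1}$, iterate
$$
y_k=q_k+\beta_kd_k,\qquad q_{k+1}=y_k-h\nabla\phi(y_k),\tag{1}
$$
$$
\beta_k=\begin{cases}\overline\beta&\text{if }\langle\nabla\phi(q_k+\overline\beta d_k),d_k\rangle<0,\\ \underline\beta&\text{otherwise.}\end{cases}\tag{2}
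$$
This is the algorithm HiHB-Nes in the form analyzed in [4, Thm. IV.1]. The case $\underline\beta=0$ is HHB-Nes. A step in the second case of (2) is a *reset*. We write
$$
\gamma:=1-\overline\beta,\qquad\Gamma:=1-\underline\beta,\qquad\delta_k:=1-\beta_k,\qquad m:=h\mu .
$$

Call a sequence $\beta_k\in\{\underline\beta,\overline\beta\}$ *admissible* if $\beta_k=\overline\beta$ whenever the first case of (2) holds. Our convergence theorem covers every admissible sequence.

**Remark II.1.** By convexity,
$$
\phi(q_k)-\phi(q_{k-1})\le\langle\nabla\phi(q_k),d_k\rangle\le\langle\nabla\phi(q_k+\overline\beta d_k),d_k\rangle .
$$
It is therefore admissible to test the gradient at $q_k$, as is also proposed in [4], or to test function values. A dwell time may be added to any of these laws.

Throughout, $c,C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$.

## III. Discrete-Time Exponential Rates

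### A. Proximal form of the dynamics

We use classical properties of the Moreau envelope [13], [14, Chs. 12 and 18].

**Lemma III.1.** A function $f$ is convex with $1$-Lipschitz gradient if and only if
$$
f(y)=\min_x\big\{F(x)+\tfrac12|x-y|^2\big\}
$$
for a closed proper convex $F$. The minimum is attained at $x=y-\nabla f(y)$, and $\nabla f(y)\in\partial F(x)$. Moreover, $F\ge f$, and the two functions have the same minimizers and minimum value. If $m\in(0,1)$ and $F$ is $\frac m{1-m}$-strongly convex, then $f$ is $m$-strongly convex.

Apply the lemma to $f:=h(\phi-\phi^*)$, and put $g_k:=\nabla f(y_k)$. Then (1) is the inertial proximal point method [15] for $F$:
$$
d_{k+1}=\beta_kd_k-g_k,\qquad g_k\in\partial F(q_{k+1}),\qquad F(q_{k+1})=f(y_k)-\tfrac12|g_k|^2.\tag{3}
$$
For $k\ge1$, let $E_k:=F(q_k)+\frac12|d_k|^2$. Since
$$
F(q_{k+1})-F(q_k)\le\langle g_k,d_{k+1}\rangle=\tfrac12\big(\beta_k^2|d_k|^2-|d_{k+1}|^2-|g_k|^2\big),
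$$
we have
$$
E_k-E_{k+1}\ge\tfrac12\delta_k|d_k|^2+\tfrac12|g_k|^2.\tag{4}
$$
By (3) and convexity,
$$
E_1=f(y_0)-\beta_0\langle g_0,d_0\rangle+\tfrac12\beta_0^2|d_0|^2\le f(q_0)+\tfrac12|d_0|^2.\tag{5}
$$
Let $r_k$ be $q_k$ minus its projection onto $\mathcal Q^*$. Then
$$
m|r_k|^2\le2F(q_k),\qquad|r_{k+1}-r_k|\le|d_{k+1}|,\qquad\langle g_k,r_{k+1}\rangle\ge F(q_{k+1}).\tag{6}
$$

### B. Arbitrary switching

The first estimate ignores the feedback law. It uses the standard device of adding a cross term to the energy.

**Lemma III.2.** Let $R_0:=\min\{\gamma,m/\Gamma\}$. For every sequence $\beta_k\in\{\underline\beta,\overline\beta\}$ and every $N\ge1$, we have $E_N\lesssim e^{-cR_0N}E_1$.

*Proof.* By (3) and (6),
$$
\langle r_{k+1},d_{k+1}\rangle-\langle r_k,d_k\rangle\le|d_k||d_{k+1}|+\delta_k|r_{k+1}||d_k|-F(q_{k+1}).
$$
The middle term is at most $\frac12F(q_{k+1})+\frac\Gamma m\delta_k|d_k|^2$. Using $|d_{k+1}|\le|d_k|+|g_k|$ and then (4), the right-hand side is at most
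$$
-\tfrac12E_{k+1}+2|d_k|^2+|g_k|^2+\tfrac\Gamma m\delta_k|d_k|^2\le-\tfrac12E_{k+1}+\tfrac6{R_0}(E_k-E_{k+1}).
$$
Thus $H_k:=E_k+\frac{R_0}6\langle r_k,d_k\rangle$ satisfies $H_{k+1}-H_k\le-\frac{R_0}{12}E_{k+1}$. Since $|\langle r_k,d_k\rangle|\le E_k/\sqrt m$ and $R_0\le\sqrt m$, we have $\frac56E_k\le H_k\le\frac76E_k$. Hence $(1+R_0/14)H_{k+1}\le H_k$. ∎

### C. The cost of a reset

Define
$$
\tau_1:=\frac1\Gamma,\qquad\tau_{k+1}:=\beta_k\tau_k+1,\qquad\lambda:=\frac{100}{\gamma^2},\qquad a_k:=\frac1{1-\tau_k^2/\lambda}.
$$
By induction, $1/\Gamma\le\tau_k\le1/\gamma$, so $1\le a_k\le100/99$.

On an affine function with gradient $s\neq0$, every step preserves the relation $d_k=-\tau_ks$, and such a motion never points uphill. This suggests measuring how far the trajectory is from a motion of that kind. With $F^*$ the convex conjugate of $F$, let
$$
\mathcal U_k(s):=F(q_k)+F^*(s)-\langle s,q_k\rangle+\frac{a_k}2|d_k+\tau_ks|^2+\frac\lambda2|s|^2,\qquad k\ge1.
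$$
This function is closed, proper and $\lambda$-strongly convex. Let $s_k$ be its minimizer, and put
$$
U_k:=\mathcal U_k(s_k),\qquad D_k:=U_k-U_{k+1},\qquad w_k:=d_k+\tau_ks_k,\qquad u_k:=g_k-s_k,
$$
$$
G_k(x):=F(x)+F^*(s_k)-\langle s_k,x\rangle\ge0 .
$$

**Lemma III.3.** For every sequence $\beta_k\in\{\underline\beta,\overline\beta\}$ and every $k\ge1$,
$$
D_k\ge\frac{\tau_{k+1}}\lambda G_k(q_k)+\frac13|u_k|^2+\frac{\delta_k}3|w_k|^2+\frac\lambda2|s_{k+1}-s_k|^2,\tag{7}
$$
$$
G_k(q_k)-G_k(q_{k+1})\le D_k+2|u_k|\,|d_{k+1}+\tau_{k+1}s_k|.\tag{8}
$$

*Proof.* Omit the index $k$, and mark the index $k+1$ by a plus sign. Optimality of $s$ gives $z:=q-\lambda s-a\tau w\in\partial F^*(s)$, so $G(z)=0$. By the definition of $a$,
$$
d=aw-\frac\tau\lambda(q-z).\tag{9}
$$
For $b\in[0,\overline\beta]$, let $q(b)$ be the result of a step with coefficient $b$, and let $u(b):=\nabla f(q+bd)-s$. Then $u(b)\in\partial G(q(b))$. Substituting (9) and $s=(q-z-a\tau w)/\lambda$ into $q(b)=q+bd-s-u(b)$ gives
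$$
q(b)-z=\Big(1-\frac{b\tau+1}\lambda\Big)(q-z)+a\Big(b+\frac\tau\lambda\Big)w-u(b).\tag{10}
$$

Take $b=\beta$ and $\alpha:=\tau^+/\lambda\in(0,1)$. Apply the subgradient inequality between $q^+$ and $(1-\alpha)q+\alpha z$, and then convexity of $G$, to get
$$
G(q^+)\le(1-\alpha)G(q)+a(\beta+\tau/\lambda)\langle u,w\rangle-|u|^2 .
$$
Since $d^++\tau^+s=\beta w-u$,
$$
\begin{aligned}
\mathcal U^+(s)-U\le{}&-\alpha G(q)-\big(1-\tfrac12a^+\big)|u|^2-\tfrac12(a-a^+\beta^2)|w|^2\\
&+\big(\beta(a-a^+)+a\tau/\lambda\big)\langle u,w\rangle .
\end{aligned}
$$
We have $|\tau^+-\tau|=|1-\delta\tau|\le\delta/\gamma$. Therefore
$$
|a^+-a|=\frac{aa^+(\tau^++\tau)|\tau^+-\tau|}\lambda\le\frac\delta{40},\qquad\frac{a\tau}\lambda\le\frac\delta{99}.
$$
It follows that $a-a^+\beta^2\ge\frac{39}{40}\delta$, and that the cross term is at most $\frac1{50}(|u|^2+\delta|w|^2)$. Combining these bounds with $\mathcal U^+(s)\ge U^++\frac\lambda2|s^+-s|^2$ proves (7).

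For (8), use $\mathcal U^+(s)\ge U^+$ and $a\ge a^+\beta^2$:
$$
G(q)-G(q^+)\le D+\tfrac12a^+\big(|\beta w-u|^2-|\beta w|^2\big)\le D+a^+|u||\beta w-u|.\qquad∎
$$

The feedback law enters only through the next lemma. The gradient that is tested differs from the gradient that is applied, and we use the preceding step to compare them.

**Lemma III.4.** If $k\ge2$, $\beta_k=\underline\beta$ and $\langle\nabla f(q_k+\overline\beta d_k),d_k\rangle\ge0$, then
$$
\sqrt\Gamma\,\tau_k|s_k|^2\lesssim D_{k-1}+D_k .
$$

*Proof.* Omit the index $k$, and mark the index $k-1$ by a prime. Set
$$
\hat g:=\nabla f(q+\overline\beta d),\qquad\hat u:=\hat g-s,\qquad T:=\langle\hat g,d\rangle\ge0,
$$
$$
P:=\tau|s|^2,\qquad B:=D'+D,\qquad Q:=B/\sqrt\Gamma\ge B .
$$
From (7) and $\tau^2\le\lambda$,
$$
|u|+|u'|+\tau|s-s'|\lesssim\sqrt B,\qquad|w|+|d+\tau s'|\lesssim\sqrt{B/\Gamma}.\tag{11}
$$
As $\tau\ge1/\Gamma\ge1$, we also have
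$$
\tau|s'|^2\lesssim P+B,\qquad|s|^2+|s'|^2\lesssim\Gamma(P+B).\tag{12}
$$

We first bound $\hat u-u$. Convexity and (3) give $f(q)\ge f(y')-|g'|^2=F(q)-\frac12|g'|^2$. Hence
$$
\begin{aligned}
-\langle g,d\rangle&\le-\langle\nabla f(q),d\rangle\le f(q')-f(q)\le F(q')-F(q)+\tfrac12|g'|^2\\
&=G'(q')-G'(q)+\tau|s'|^2-\langle s',d+\tau s'\rangle+\tfrac12|s'+u'|^2\lesssim P+Q,
\end{aligned}
$$
where the last step uses (8), (11) and (12). Cocoercivity of $\nabla f$ now yields
$$
|\hat u-u|^2\le(\overline\beta-\underline\beta)\langle\hat g-g,d\rangle\lesssim\Gamma(T+P+Q).\tag{13}
$$

Next, $z$ minimizes $G$ and $\hat u\in\partial G(q(\overline\beta))$, so $\langle\hat u,q(\overline\beta)-z\rangle\ge0$. In (10) with $b=\overline\beta$, the coefficient of $q-z$ is at least $0.99$ and that of $w$ is at most $1.03$. Thus $\langle\hat u,q-z\rangle\ge-2|\hat u||w|$, and (9) gives $\langle\hat u,d\rangle\le2|\hat u||w|$. By (11)–(13),
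$$
\begin{aligned}
T+P&=\langle\hat u,d\rangle+\langle s,w\rangle\le\big(2|u|+2|\hat u-u|+|s|\big)|w|\\
&\lesssim Q+\sqrt{B(T+P+Q)}\lesssim Q+\sqrt{Q(T+P)} .
\end{aligned}
$$
Consequently $P\le T+P\lesssim Q$. ∎

### D. An explicit rate

**Theorem III.1.** Let $\phi$ satisfy Assumption II.1, let $0<h\le1/L$ and $0\le\underline\beta\le\overline\beta<1$, and define
$$
R:=\min\Big\{\gamma,\ \frac m\gamma,\ \frac m\Gamma+\frac{\gamma^2}{\sqrt\Gamma}\Big\}.
$$
For every initial condition, every admissible sequence $(\beta_k)$ and every $N\ge1$, the iterates of (1) satisfy
$$
\phi(q_N)-\phi^*\le C\max\Big\{1,\frac{\gamma^2}m\Big\}\,e^{-cRN}\Big(\phi(q_0)-\phi^*+\frac{|d_0|^2}{2h}\Big).
$$

*Proof.* Put $\tilde m:=\min\{m,\gamma^2\}$, so that $\lambda\tilde m\le100$. Consider the nonincreasing sequence
$$
V_k:=U_k+\lambda\tilde mE_k .
$$
Since $F$ vanishes on $\mathcal Q^*$, we have $F^*(s_k)\ge\langle s_k,q_k-r_k\rangle$. With (6), this gives
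$$
F(q_k)\le G_k(q_k)+\langle s_k,r_k\rangle\le G_k(q_k)+|s_k|^2/m+\tfrac12F(q_k).
$$
Also, $|d_k|^2\le2|w_k|^2+2\lambda|s_k|^2$. Therefore $V_k\lesssim U_k$.

Let $k\ge2$ and $\Delta_k:=V_{k-1}-V_{k+1}$. By (4),
$$
\Delta_k\ge D_{k-1}+D_k+\tfrac12\lambda\tilde m\gamma|d_k|^2.\tag{14}
$$
Estimate the three parts of $U_{k-1}$ by (7), using $\tau_k/\lambda\le\delta_{k-1}$ and $\tau_k\le\lambda$. This gives
$$
\frac{\tau_k}\lambda V_{k-1}\lesssim D_{k-1}+\tau_k|s_k|^2.\tag{15}
$$

Suppose that $\beta_k\ne\overline\beta$. By admissibility, Lemma III.4 applies. Multiplying (15) by $\sqrt\Gamma$, we obtain
$$
\frac{\gamma^2}{\sqrt\Gamma}\,\delta_k\tau_k\,V_{k-1}\lesssim\Delta_k .
$$

Suppose instead that $\beta_k=\overline\beta$. From $\tau_k^2|s_k|^2\le2|d_k|^2+2|w_k|^2$, (7) and (14), we have $\lambda\tilde m\gamma\tau_k^2|s_k|^2\lesssim\Delta_k$. Multiplying (15) by $\lambda\tilde m\gamma\tau_k\le100$, we obtain
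$$
\frac{\tilde m}\gamma(\delta_k\tau_k)^2\,V_{k-1}\lesssim\Delta_k .
$$

Let $R_1:=\min\{\gamma,m/\gamma,\gamma^2/\sqrt\Gamma\}$. Since $\min\{t,t^2\}\ge t-\frac14$, in both cases
$$
V_{k+1}\le V_{k-1}\exp\big(-cR_1(\delta_k\tau_k-\tfrac14)\big).\tag{16}
$$
The identity $\delta_k\tau_k=1+\tau_k-\tau_{k+1}$ gives $\sum_{k=2}^{N-1}\delta_k\tau_k\ge N-2-1/\gamma$. We may assume $N\ge3$ and $V_N>0$. Multiplying (16) over $2\le k\le N-1$ and using monotonicity of $V$,
$$
V_N^2\le V_1^2\exp\Big(-cR_1\big(\tfrac34(N-2)-\tfrac1\gamma\big)\Big).
$$
Now $R_1\le\gamma$ and $V_1\lesssim\mathcal U_1(0)\lesssim E_1$. Hence
$$
E_N\lesssim(\gamma^2/\tilde m)\,e^{-cR_1N}E_1 .
$$
Finally, $R\le2\max\{R_0,R_1\}$. The theorem follows from this estimate, Lemma III.2, (5), and $f(q_N)\le E_N$. ∎

## IV. Worst-Case Lower Bounds

In this section $h=1/L$, $m=1/\kappa\le1/4$, and the switching law is (2). We say that a quantity $r$ *limits the rate* if the following holds. For every $N\ge1$ there are a dimension $n$, a $\mu$-strongly convex $\phi$ with $L$-Lipschitz gradient and minimizer $q^*$, and points $q_{-1},q_0$ within distance $1$ of $q^*$, such that
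$$
|q_N-q^*|^2\ge c\,e^{-CrN}.
$$
We construct an $m$-strongly convex $f$ with $1$-Lipschitz gradient and take $\phi=Lf$.

### A. Quadratic objectives

Let $\nu:=m/(1-m)$. A coordinate of curvature $m$ that starts at rest is a multiple of the *slow mode*
$$
\psi_{-1}=\psi_0=1,\qquad\psi_{k+1}=(1-m)\big(\psi_k+\beta_k(\psi_k-\psi_{k-1})\big).
$$
Its relative speed $v_k:=\psi_{k-1}/\psi_k-1$ satisfies $v_0=0$ and
$$
v_{k+1}=\frac{\nu+\beta_kv_k}{1-\beta_kv_k}=\beta_kv_k+\frac{\nu+\beta_k^2v_k^2}{1-\beta_kv_k}.\tag{17}
$$
In particular,
$$
0\le v_k\le\sqrt m/4\quad\Longrightarrow\quad0<v_{k+1}\le\beta_kv_k+2m.\tag{18}
$$

**Lemma IV.1.** The quantities $\sqrt m$ and $m/\gamma$ limit the rate. So does $\gamma$ if $\gamma\ge4m$.

*Proof.* For $\sqrt m$, we use a truncation of Nesterov's example [1, Thm. 2.1.13]. With $\varrho:=\frac{1-\sqrt m}{1+\sqrt m}$ and $n=2N$, the function
$$
f(x)=\frac m2|x|^2+\frac{1-m}8\Big((x_1-1)^2+\sum_{i<n}(x_i-x_{i+1})^2+(1-\varrho)x_n^2\Big)
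$$
has minimizer $q^*=(\varrho^i)_{i\le n}$. From $q_{-1}=q_0=0$, the iterate $q_N$ is supported on the first $N$ coordinates. Thus $|q_N-q^*|^2\ge\frac12\varrho^{2N}|q^*|^2$, and we rescale.

For $m/\gamma$, we may now assume $\gamma\ge8\sqrt m$. On $f(x)=mx^2/2$, (18) gives $v_k\le2m/\gamma$ for all $k$. Hence $\psi_N\ge e^{-2mN/\gamma}$.

For $\gamma$, we may assume $4m\le\gamma\le\sqrt m$. We use a planar spiral that never resets, an idea that appears in [10] for increasing momentum. Let $f(x)=m|x|^2/2$ on $\mathbb C$, and let $\eta$ solve
$$
\eta^2=(1-m)\big((1+\overline\beta)\eta-\overline\beta\big).
$$
The roots are nonreal because $\gamma^2<m(1+\overline\beta)^2$. Therefore $|\eta|^2=(1-m)\overline\beta$, $\operatorname{Re}\eta=(1-m)(1-\gamma/2)$, and $\cos^2(\arg\eta)\ge1-m$. For $q_k=\eta^k$, the inner product in (2) is a positive multiple of
$$
\operatorname{Re}\eta-\cos(2\arg\eta)<(1-\gamma/2)-(1-2m)\le0 .
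$$
So $q_k=\frac12\eta^k$ is a trajectory. It has $|q_{-1}|\le1$ and $|q_N|^2\ge\frac14e^{-C\gamma N}$. ∎

### B. An objective that forces resets

We build $F$ along the trajectory and take its Moreau envelope, in the tradition of resisting oracles [16], [17]. Whenever the slow mode reaches a prescribed speed, a small part of its kinetic energy is passed to an oscillator of frequency $\sqrt\Gamma$. The oscillator triggers order $1/\Gamma$ resets before it dies out.

**Lemma IV.2.** The quantity $m/\Gamma+m^{2/3}\Gamma^{-1/6}$ limits the rate.

*Proof.* We choose a small absolute constant $\Gamma_0$, and then a large absolute constant $K$. Set
$$
\bar v:=K\big(m/\Gamma+m^{2/3}\Gamma^{-1/6}\big),\qquad\theta:=\frac{\sqrt K\,m}{\bar v\sqrt\Gamma},\qquad S_j:=(1-\theta)^j .
$$
By Lemma IV.1, we may assume $\bar v\le\sqrt m/8$ and $\bar v\le m/\gamma$. Then
$$
m\le\frac{\Gamma\bar v}K,\qquad\bar v\le\frac\Gamma K,\qquad\gamma\le\frac\Gamma K,\qquad\theta\le\frac1{\sqrt K},\qquad\frac{\theta m}{\bar v}\le\bar v.\tag{19}
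$$

*Step 1: The objective.* Use $N$ blocks $(X^j,Y^j,Z^j)\in\mathbb R^3$, $0\le j<N$, and one further coordinate $\xi$. Let $F$ equal
$$
\frac\nu2\xi^2+\sum_j\Big(\frac\nu2(X^j)^2+\frac\nu2(Y^j)^2+\frac\Gamma2(Z^j)^2\Big)
$$
on a polyhedron, and $+\infty$ outside it. The polyhedron is initially the whole space, and each constraint added below involves a single block. Since $\Gamma\ge\nu$, Lemma III.1 shows that the envelope $f$ is in the required class.

Start at rest, with $\xi=\sqrt{S_N}$ and block $j$ at $(2b_j,b_j,0)$, where $b_j:=\sqrt{\theta S_j/5}$. Then $|q_0|=1$. As long as block $j$ is unconstrained, it equals $\psi_t(2b_j,b_j,0)$ at time $t$.

Let $W:=1$ if $\Gamma>\Gamma_0$, and $W:=\lfloor1/(8\Gamma)\rfloor$ otherwise. Let $k_0$ be the first time at which $v_t\ge\bar v$. For $j\ge1$, let $k_j$ be the first such time with $t\ge k_{j-1}+W$. If $k_j\le N$, we *activate* block $j$ at time $k=k_j$. Omitting $j$ and writing $\sigma:=b\psi_kv_k$, activation adds the constraints
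$$
X\ge X_k,\qquad Y\ge Y_k\tag{20}
$$
if $\Gamma>\Gamma_0$, and otherwise the constraints
$$
X\ge X_k-\tfrac32\sigma,\qquad Y\ge Y_k-\tfrac12W\sigma,\qquad X-Y+Z\ge X_k-Y_k.\tag{21}
$$

We prove by induction on $j$ that activation does not alter the past trajectory, and that
$$
\text{at least }c_0/\Gamma\text{ of the steps }k_j,\dots,k_j+W-1\text{ are resets.}\tag{22}
$$
Here $c_0>0$ is independent of $K$.

First note the consequences of (18) and (19). At activation, $v_k\le\bar v+2m$, and $v_t\le2\bar v$ during the following $W$ steps. In particular, the lower bounds on $X$ and $Y$ in (20) and (21) are positive. If (22) holds, then, with $c_1:=(1-e^{-c_0})/4$,
$$
v_{k+W}\le e^{-c_0}\bar v+4m/\Gamma\le(1-2c_1)\bar v .
$$
Thus $v_t\le2\bar v$ throughout the construction, and
$$
k_0\ge c_1\bar v/m,\qquad k_{j+1}-(k_j+W)\ge c_1\bar v/m\ge c_1K/\Gamma\ge5.\tag{23}
$$

*Step 2: The past is unchanged.* The test at time $t$ is determined by the *trial point*, namely the result of a step with coefficient $\overline\beta$. Iterates and trial points are minimizers in Lemma III.1, so they are unchanged by constraints that they satisfy.

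In block $j$, the earlier iterates and trial points have the form $\psi\cdot(2b,b,0)$. They satisfy the new constraints if $\psi\ge\psi_k$. This is clear except for the trial value $\hat\psi_{t+1}$ of a reset step $t<k$.

A reset at a step $t\in[k-5,k-1]$ would give $v_k\le(1-\Gamma)\bar v+10m<\bar v$. Hence $t\le k-6$. By (18), each of $v_{k-4},\dots,v_k$ is at least $\frac34\bar v$. Therefore
$$
\hat\psi_{t+1}\ge(1-2\bar v)\psi_{t+1}\ge(1-2\bar v)(1+3\bar v)\psi_k\ge\psi_k .
$$

*Step 3: The case $\Gamma>\Gamma_0$.* The test quantity $\langle\nabla f(q_t+\overline\beta d_t),d_t\rangle$ is a sum over the blocks and $\xi$. Under (20), an activated block never moves again, so earlier blocks contribute zero at time $k$. Later blocks and $\xi$ contribute at least $-mS_j\psi_k^2v_k$.

In block $j$, the tested gradient equals $\overline\beta$ times the displacement. This block therefore contributes
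$$
\overline\beta\,\theta S_j\psi_k^2v_k^2\ge\tfrac12\sqrt K\,mS_j\psi_k^2v_k .
$$
So step $k$ is a reset, and (22) holds for any $c_0\le\Gamma_0$.

*Step 4: Motion of a block when $\Gamma\le\Gamma_0$.* Consider step $k$, with either coefficient $\beta$. Take the first and third constraints in (21) to be active, with multipliers $J_1$ and $J_3$. The optimality conditions are
$$
(1+\nu)X=X_k-2\beta\sigma+J_1+J_3,\qquad(1+\nu)Y=Y_k-\beta\sigma-J_3,\qquad(1+\Gamma)Z=J_3 .
$$
By (19), $\nu X_k$ and $\nu Y_k$ are $O(\Gamma\sigma)$. Solving, we find that each of $J_1,J_3,Z_{k+1}$ equals $\frac14\sigma+O(\Gamma\sigma)$, and that $Y_k-Y_{k+1}=\frac54\sigma+O(\Gamma\sigma)$. For small $\Gamma_0$, the multipliers are positive and the second constraint is slack. This solution is therefore the actual step.

For the later steps, drop the third constraint for the moment and allow any sequence of coefficients in $\{\underline\beta,\overline\beta\}$. The three coordinates then decouple.

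The coordinate $X$ stays at its lower bound. Until $Y$ meets its bound, its decrements obey $\ell_{t+1}=(1-m)\beta_t\ell_t+mY_t$. By (19) and $W\le1/(8\Gamma)$, they lie in $[\sigma/2,2\sigma]$ for $t\le k+W$. Hence $Y$ reaches its bound by time $k+W$, and stays there.

For $Z$, put $\omega:=\sqrt\Gamma$ and $\zeta_t:=(Z_t-Z_{t-1})+\mathrm i\omega Z_t$. The update $Z_{t+1}=(Z_t+\beta_t(Z_t-Z_{t-1}))/(1+\Gamma)$ becomes
$$
\zeta_{t+1}=\frac{\zeta_t-\delta_t\operatorname{Re}\zeta_t}{1-\mathrm i\omega}.
$$
For small $\Gamma_0$, we have $0.2\sigma\le|\zeta_{k+1}|\le0.3\sigma$ and
$$
1-2\Gamma\le\frac{|\zeta_{t+1}|}{|\zeta_t|}\le\frac1{\sqrt{1+\Gamma}},\qquad\frac\omega2\le\arg\frac{\zeta_{t+1}}{\zeta_t}\le2\omega.\tag{24}
$$

In the $i$ steps after time $k+1$, the coordinate $Y$ thus falls by at least $\sigma\min\{i/2,\,W/2-2\}$. Meanwhile $Z$ changes by at most $\sigma\min\{0.3i,\,0.6/\omega\}$, which is no larger if $\Gamma_0$ is small. So the third constraint holds at all later times. Since the coefficients were arbitrary, the decoupled motion describes both the iterates and the trial points.

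*Step 5: Counting resets when $\Gamma\le\Gamma_0$.* Let $k<t<k+W$. A decoupled $Z$ coordinate contributes to the test at least
$$
\frac\omega{1+\Gamma}\operatorname{Re}\zeta_t\operatorname{Im}\zeta_t.\tag{25}
$$
In block $j$, (24) gives $|\zeta_t|\ge0.15\sigma$. Each revolution of $\zeta_t$ takes at most $4\pi/\omega+1$ steps, and at least $\pi/(12\omega)-1$ of them have $\arg\zeta_t\in[\pi/6,\pi/3]$. Since $W\omega$ is large, at least $c_0/\Gamma$ of the times under consideration have this property, for an absolute $c_0$. At those times (25) is at least $c\omega\sigma^2$, with $c$ independent of $K$. It remains to show that the other coordinates cannot cancel this amount.

A lower bound on a coordinate that is moving downward can only increase its contribution to the test. The coordinates $X^j,Y^j$, the later blocks and $\xi$ therefore contribute at least
$$
-4mS_j\psi_k^2\bar v\ge-\frac{20}{\sqrt K}\,\omega\sigma^2 .
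$$

In an earlier block $l<j$, the coordinates $X^l,Y^l$ are at rest. Its activation speed $\sigma_l$ satisfies
$$
\sigma_l^2\le4\cdot2^{j-l}e^{4\bar v(k_j-k_l)}\sigma^2 .
$$
By (19), (23) and (24),
$$
\sum_{l<j}|\zeta_t^l|^2\le\sum_{l<j}\sigma_l^2(1+\Gamma)^{-(k_j-k_l)}\le4\sigma^2\sum_{i\ge1}\big(2e^{-c_1K/4}\big)^i .
$$
By (25), the earlier blocks contribute at least $-\omega$ times this sum. For large $K$, the total negative contribution is smaller in size than $c\omega\sigma^2$. This proves (22) and completes the induction.

*Step 6: The distance at time $N$.* By (23), the number $J$ of activations is at most $mN/(c_1\bar v)<N$. The minimizer $q^*$ vanishes in $\xi$ and in every block that was not activated. Using (19),
$$
|q_N-q^*|^2\ge S_J\psi_N^2\ge e^{-2\theta J-4\bar vN}\ge e^{-C\bar vN}.
$$
Finally, $\frac\nu2|q_0-q^*|^2\le F(q_0)-F(q^*)\le\frac\nu2$, so $|q_0-q^*|\le1$. ∎

### C. Sharpness of the rate

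The two lemmas prove the following.

**Theorem IV.1.** Let $h=1/L$ and $m=1/\kappa\le1/4$. If $\gamma\ge4m$, the rate of (1), (2) is limited by
$$
\overline R:=\min\Big\{\gamma,\ \frac m\gamma,\ \frac m\Gamma+\frac{m^{2/3}}{\Gamma^{1/6}}\Big\}.
$$
If $\gamma<4m$, the same holds with the first entry of the minimum deleted.

**Corollary IV.1.** Let $h=1/L$, $\kappa\ge4$ and $\kappa^{-1/2}\le\Gamma\le1$. The best worst-case exponent over all $\overline\beta\in[\underline\beta,1)$ is, up to absolute constants, the reciprocal of
$$
\min\{\kappa\Gamma,\ \kappa^{2/3}\Gamma^{1/6}\}.
$$
This order is attained at $\gamma=\min\{\Gamma,\ \kappa^{-1/3}\Gamma^{1/6}\}$.

*Proof.* For this $\gamma$, we have $R=m/\Gamma$ if $\Gamma\le m^{2/5}$, and $R=m^{2/3}\Gamma^{-1/6}$ otherwise. In each case $R$ is at least half of the last entry of $\overline R$, which does not depend on $\gamma$. ∎

More generally, for $\gamma\ge4m$ the quantities $R$ and $\overline R$ agree up to a factor of two outside the region
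$$
\Gamma>\kappa^{-2/5},\qquad\frac1{\kappa\Gamma}<\gamma<\kappa^{-1/3}\Gamma^{1/6}.
$$
Inside this region we do not know the exact order. It includes a complete reset combined with Nesterov's tuning, where $\gamma$ is of order $\kappa^{-1/2}$. Our bounds nevertheless show that this tuning keeps the accelerated exponent $\kappa^{-1/2}$ if and only if $\Gamma=O(\kappa^{-1/2})$. The loss of acceleration suggested by the computations in [4] is thus a property of the algorithm itself.

## V. Comparison with LMI Conditions

Feasibility of the LMIs in [4, Thm. IV.1] reduces to the case $n=1$, as noted in [4, Sec. V-A]. With the minimizer at the origin, a solution provides a function
$$
V(q,d)=af(q)+P_{11}|q|^2+2P_{12}\langle q,d\rangle+P_{22}|d|^2,\tag{26}
$$
where $a>0$ and the $2\times2$ matrix $(P_{ij})$ is positive definite. The second LMI then ensures that a step with coefficient $\underline\beta$ satisfies
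$$
V(q^+,d^+)\le\rho^2V(q,d)\quad\text{whenever}\quad\langle\nabla f(q+\underline\beta d),d\rangle\ge0.\tag{27}
$$
This holds for every $m$-strongly convex $f$ with $1$-Lipschitz gradient and $\min f=f(0)=0$.

**Theorem V.1.** Let $h=1/L$, $\Gamma\ge8\kappa^{-1/2}$ and $\rho\in(0,1]$. If a function of the form (26) satisfies (27) for $f(x)=\frac12(mx_1^2+x_2^2)$, then
$$
1-\rho^2\le\frac{20}{\kappa\Gamma}.
$$

*Proof.* Write $V=V^{(1)}+V^{(2)}$ according to the two coordinates. Put $A_1:=P_{11}+am/2$ and $A_2:=P_{11}+a/2\le A_1/m$.

The state $q=(0,1)$, $d=0$ moves to $q^+=0$, $d^+=(0,-1)$. So (27) gives $P_{22}\le A_2$. Positive definiteness then gives $|P_{12}|\le A_1/\sqrt m$.

By (18), the map (17) with coefficient $\underline\beta$ has a fixed point $v\in(0,2m/\Gamma]$, and $v\le\sqrt m/4$. Take $q=(1,t)$ and $d=(-v,t)$ with $t^2=mv$. Then
$$
\langle\nabla f(q+\underline\beta d),d\rangle=-mv(1-\underline\beta v)+(1+\underline\beta)t^2\ge0 .
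$$
The step divides the first coordinates of both $q$ and $d$ by $1+v$. Before the step, $V^{(1)}\ge A_1-2|P_{12}|v\ge A_1/2$, and
$$
V^{(2)}=mv(A_2+2P_{12}+P_{22})\le4vA_1\le8vV^{(1)} .
$$
Hence $\rho^2\ge(1+v)^{-2}(1+8v)^{-1}\ge1-10v$. ∎

For $\gamma\ge1/(\kappa\Gamma)$, Lemma III.2 already gives the order $1/(\kappa\Gamma)$ under arbitrary switching. In this range the LMIs therefore gain at most a constant factor from the feedback law. When $\Gamma\ge\kappa^{-2/5}$, Theorem III.1 at the tuning of Corollary IV.1 improves on their best possible exponent by a factor of order $\kappa^{1/3}\Gamma^{5/6}$. We have not optimized the absolute constants, so the LMIs may still give better numerical values for moderate $\kappa$.
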